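\documentclass[11pt,reqno]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\rd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Many-insurer robust games: a short proof]
{A short proof of the equilibrium theorem for many-insurer robust games of reinsurance and investment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof of the main theorem of Guan, Liang and Xia (2024) on $n$ competing insurers with exponential utility and a homothetic ambiguity penalty in a 4/2 stochastic volatility market. One change of measure gives an exact formula for each insurer's criterion, and the saddle point is read off by completing squares. No HJBI equation, minimax lemma, comparison theorem or moment estimate for wealth is used. As in the original, the function that scales the penalty is non-random, and the ambiguity set must contain the candidate worst case. In this setting a unique equilibrium exists unless all competition weights equal one. If they all equal one and the equity premium is non-zero, there is no equilibrium. The condition on the premium is absent from the original statement and is necessary. We also correct two constants, and we define the criterion by localization where it would read $\infty-\infty$.

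\medskip
\noindent\textsc{Keywords:} Robust Nash equilibrium; Reinsurance; Investment; Change of measure; 4/2 model.
\end{abstract}
\maketitle

\section{\bf Introduction}

Portfolio games with relative performance concerns are among the few stochastic differential games that can be solved explicitly. \citet{LZ} find constant equilibria for finitely many agents and for the mean-field limit. \citet{BG} show that, in a common market, such a game splits into single-agent problems and a linear system. For insurers with constant controls, \citet{HK} characterize the equilibrium retentions by a scalar equation with a unique solution.

Model uncertainty is often added through the homothetic penalty of \citet{Mae}, in which relative entropy is scaled by the value function. \citet{GS} study this penalty for one investor with power utility and bounded random coefficients, by means of a stochastic Hamilton--Jacobi--Bellman--Isaacs (HJBI) equation and BMO martingales. Among robust games, \citet{PW} treat two ambiguity-averse insurers, and \citet{DLW} treat investors whose market coefficients lie in compact intervals.

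\citet{GLX}, hereafter GLX, combine $n$ insurers, the homothetic penalty and the 4/2 model of \citet{Gra}, whose market price of risk is unbounded. Their main result, Theorem 4.5, gives the robust equilibrium and the worst-case models, and identifies the case in which no equilibrium exists. Theirs is the only proof that we know. It solves an HJBI equation by two rounds of first-order conditions and a substitution, and exchanges the two optimizations by a minimax lemma. A verification argument follows, which uses exponential moments of the variance factor, a comparison theorem and $L^2$ estimates for stochastic integrals.

We replace these steps by one identity. For a strategy $u$ and a drift distortion $q$, the criterion is
\[
J(u,q)=-G(0)\Big(1+\widetilde{\E}\int_0^T \Lambda H\,\rd t\Big)
\]
whenever the process $H$ has constant sign. Here $G(0)$ is a positive constant, $\Lambda$ is a positive process, $\widetilde\E$ is the expectation under an equivalent measure, and $H$ is an explicit quadratic function of $(u,q)$. Completing squares in $H$ gives both saddle inequalities and their equality cases. The wealth process never has to be estimated, because its martingale part is absorbed into the new measure. The only estimate is a Gronwall bound for the mean of the variance factor. This also avoids a gap in Appendix C of GLX, where the random variable $\sup_t|v_y^{(i)}(t,Y(t),Z(t))|^2$ is taken out of an expectation.

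Theorem \ref{thm:main} contains the theorem of GLX, with two necessary corrections: non-existence requires a non-zero equity premium, and two printed constants lack a factor (Remarks \ref{rem:const} and \ref{rem:m}). It adds uniqueness. It also allows larger ambiguity sets, and for the largest one it needs none of the compatibility conditions of GLX. Two points that GLX leave implicit are fixed in Section 3. Their penalty presupposes that a certain coefficient $f_i$ is non-random, so uniqueness and non-existence refer to profiles with this property. Moreover, if expected loss and expected penalty are both infinite, we define the criterion by localization.

The tools are classical. Arguing from the sign of a drift is the martingale optimality principle; see \citet{HIM} and, for this penalty, \citet{GS}. That the penalty acts as additional risk aversion is due to \citet{Mae}; see also \citet{Ski}. Absorbing an exponential martingale into the measure is familiar from risk-sensitive control \citep{KN}. Lemma \ref{lem:mart} is a criterion of Bene\v{s} type \citep{KL}, which we prove by the non-explosion argument used, for example, in \citet{CFY}. The linear system for the investments is that of \citet{LZ} and \citet{BG}. The model and the equilibrium formulas are due to GLX.

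Section 2 recalls the market, and Section 3 defines the game. Section 4 states the best responses and the equilibrium theorem. Section 5 treats a mean-field version, and Section 6 concludes. The proofs are in the appendices and use no result of GLX.

\section{\bf Financial model}

Fix $T>0$. Let $\bW=(W,B,\tilde W,\hat W_1,\dots,\hat W_n)$ be a standard Brownian motion under $\PP$, with its augmented filtration. Cash earns interest at rate $r$. The stock and its variance factor satisfy
\begin{gather*}
\frac{\rd S}{S}=\big(r+m(aZ+b)\big)\rd t+\frac{aZ+b}{\sqrt Z}\,\rd W,\\
\rd Z=\kappa(\bar Z-Z)\rd t+\nu\sqrt Z\big(\rho\,\rd W+\sqrt{1-\rho^2}\,\rd B\big),\qquad Z(0)=z^0>0.
\end{gather*}
Here $a,b\geqslant0$, $a+b>0$, $m\in\mathbb R$, $|\rho|\leqslant1$ and $\kappa,\bar Z,\nu>0$. We assume $2\kappa\bar Z>\nu^2$, so that $Z>0$.

Insurer $i$ has common and individual claim intensities $\hat\lambda,\lambda_i>0$, claim moments $\mu_{i1}>0$ and $\mu_{i2}\geqslant\mu_{i1}^2$, and safety loading $\eta_i>0$. The reinsurer's loading is $\hat\eta>0$. At retention level $\alpha\in[0,1]$ the net income rate is
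\[
p_i(\alpha)=(\lambda_i+\hat\lambda)\big(\eta_i\mu_{i1}-\hat\eta\mu_{i2}(1-\alpha)^2\big).
\]
Define $\sigma_i>0$ and the vector $s_i\in\mathbb R^{n+3}$ by
\[
\sigma_i^2=(\lambda_i+\hat\lambda)\mu_{i2}-\hat\lambda\mu_{i1}^2,\qquad
s_i\cdot\bW=\sqrt{\hat\lambda}\,\mu_{i1}\tilde W+\sigma_i\hat W_i .
\]
An admissible strategy consists of a retention $a_i$ with values in $[0,1]$ and a stock holding $\pi_i=\ell_iZ/(aZ+b)$ with $\ell_i$ bounded, both progressively measurable. We write $u_i=(\ell_i,a_i)\in\mathscr U_i$. The surplus starts at a constant $x_i^0$ and follows
\begin{equation}\label{eq:X}
\rd X_i=\big(rX_i+p_i(a_i)+m\ell_iZ\big)\rd t+\ell_i\sqrt Z\,\rd W+a_is_i\cdot\rd\bW .
\end{equation}
This is equation (2.4) of GLX, with their admissible strategies.

\section{\bf Robust $n$-insurer game}

Insurer $i$ has risk aversion $\delta_i>0$, competition weight $\theta_i\in[0,1]$ and relative wealth $Y_i=X_i-\frac{\theta_i}{n}\sum_kX_k$. We leave out the vacuous case $n=\theta_1=1$, in which $Y_1\equiv0$. Then $\eps_i:=1-\theta_i/n>0$. With
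\[
(\bar\ell_i,\bar p_i,\bar s_i)=\frac{\theta_i}{n}\sum_{k\neq i}\big(\ell_k,\;p_k(a_k),\;a_ks_k\big),\qquad L_i=\eps_i\ell_i-\bar\ell_i,
\]
we have
\begin{equation}\label{eq:Y}
\rd Y_i=\big(rY_i+\eps_ip_i(a_i)-\bar p_i+mL_iZ\big)\rd t+L_i\sqrt Z\,\rd W+(\eps_ia_is_i-\bar s_i)\cdot\rd\bW .
\end{equation}

\subsection{Alternative models}
Let $\mathscr L$ be the vector space of progressively measurable processes $q=(\varphi,\chi,\phi,\vartheta_1,\dots,\vartheta_n)$ such that $|q|^2\leqslant K(1+Z)$ for some constant $K$. For $q\in\mathscr L$ and integers $N>z^0$, put
\[
\Theta^q(t)=\exp\Big(\int_0^tq\cdot\rd\bW-\frac12\int_0^t|q|^2\rd s\Big),\qquad
\tau_N=\inf\{t:Z(t)\geqslant N\}\wedge T .
\]

\begin{lemma}\label{lem:mart}
For every $q\in\mathscr L$, the process $\Theta^q$ is a martingale on $[0,T]$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:mart}.
\end{proof}

Thus $\rd\QQ^q=\Theta^q(T)\rd\PP$ is a probability measure equivalent to $\PP$. Its expectation is denoted by $\E^q$. The insurers consider the distortions $q$ in a set $\mathscr A\subseteq\mathscr L$. GLX take
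\[
\mathscr A=\mathscr A(\mathcal C):=\big\{q\in\mathscr L:\ |\varphi|,|\chi|\leqslant\mathcal C\sqrt Z,\ \ \phi\text{ and }\vartheta\text{ bounded}\big\}
\]
with $\mathcal C^2<\kappa^2/(2\nu^2)$.

\subsection{The penalty}
Let $\psi_{i,1},\dots,\psi_{i,4}>0$ be the ambiguity aversion coefficients. Set $\gamma_{i,j}=\psi_{i,j}/\delta_i$, which is $-\beta_{i,j}$ in GLX, and let
\[
\Gamma_i=\operatorname{diag}(\gamma_{i,1},\gamma_{i,2},\gamma_{i,3},\gamma_{i,4},\dots,\gamma_{i,4})
\]
be of size $n+3$. For a matrix $\Gamma$ we write $|x|_\Gamma^2=x\cdot\Gamma x$. The penalty is scaled by the function
\[
v^{(i)}(t,y,z)=-\frac1{\delta_i}\exp\big(f_i(t)-\delta_ig(t)y+h_i(t)z\big),\qquad g(t)=e^{r(T-t)},
\]
whose coefficients $h_i$ and $f_i$ we now define.

Put $\hat\kappa=\kappa+m\nu\rho$, $A_i=(1+\gamma_{i,2})\nu^2(1-\rho^2)$, $C_i=m^2/(1+\gamma_{i,1})$ and $d_i=\sqrt{\hat\kappa^2+A_iC_i}$. Let
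\begin{equation}\label{eq:h}
h_i(t)=-\frac{C_i}{\hat\kappa+d_i\coth\big(d_i(T-t)/2\big)}\quad(t<T),\qquad h_i(T)=0,
\end{equation}
where the denominator is read as $2/(T-t)$ if $d_i=0$. The denominator $\zeta$ is positive, increases to $\infty$, and satisfies $2\zeta'=(\zeta-\hat\kappa)^2-d_i^2$. Hence $h_i$ is continuous, $|h_i|\leqslant|h_i(0)|$, and
\begin{equation}\label{eq:ric}
h_i'-\hat\kappa h_i+\tfrac12A_ih_i^2-\tfrac12C_i=0 .
\end{equation}
Next, let
\begin{equation}\label{eq:f}
\begin{aligned}
F_i(t,\alpha)&=-\delta_ig\big(\eps_ip_i(\alpha)-\bar p_i\big)+\tfrac12\delta_i^2g^2\,|\eps_i\alpha s_i-\bar s_i|^2_{I+\Gamma_i},\\
f_i(t)&=\int_t^T\Big(\kappa\bar Zh_i(s)+\min_{0\leqslant\alpha\leqslant1}F_i(s,\alpha)\Big)\rd s .
\end{aligned}
\end{equation}
Expanding the square gives the formula for $f_i$ in Theorem 4.2 of GLX.

Since $v^{(i)}$ is a function of $(t,y,z)$ alone, the penalty of GLX presupposes that \emph{$f_i$ is non-random}, and we keep this requirement. It holds whenever the competitors' retentions are deterministic. It places no restriction on the competitors' investments or on insurer $i$'s own strategy.

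\begin{remark}\label{rem:const}
For $m\neq0$ and $|\rho|<1$, formula \eqref{eq:h} can be written as in GLX:
\[
h_i(t)=c_{i,1}\frac{e^{c_{i,2}t}-e^{c_{i,2}T}}{e^{c_{i,2}t}+c_{i,3}e^{c_{i,2}T}},\qquad
c_{i,1}=\frac{\hat\kappa+d_i}{A_i},\quad c_{i,2}=d_i,\quad c_{i,3}=\frac{d_i+\hat\kappa}{d_i-\hat\kappa}.
\]
In their formulas for $c_{i,2}$ and $c_{i,3}$, the factor $1-\beta_{i,1}$ should be $(1-\beta_{i,1})/m^2$. The printed constants give $2h_i'(T)=1/(1-\beta_{i,1})$. Equation \eqref{eq:ric}, which is also the equation that results from their Appendix A, requires $2h_i'(T)=m^2/(1-\beta_{i,1})$.
\end{remark}

\subsection{The criterion}
Let $G_i(t)=-v^{(i)}(t,Y_i(t),Z(t))>0$. The terminal utility is $-\delta_i^{-1}e^{-\delta_iY_i(T)}=-G_i(T)$, and the penalty rate of GLX is $\frac12|q|^2_{\Gamma_i^{-1}}G_i$. Fix the competitors' strategies. For a stopping time $\tau\leqslant T$ put
\begin{equation}\label{eq:J}
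J_i^\tau(u_i,q)=-\E^q[G_i(\tau)]+\E^q\int_0^\tau\tfrac12|q|^2_{\Gamma_i^{-1}}G_i\,\rd t .
\end{equation}
The criterion of GLX is $J_i=J_i^T$. It is defined in $[-\infty,\infty]$ unless both expectations are infinite, a case that GLX do not discuss. In that case only, we set $J_i=\liminf_{N}J_i^{\tau_N}$. The stopped expectations are always finite, as shown in Appendix \ref{app:saddle}.

\begin{definition}\label{def:eq}
A \textbf{\textit{robust equilibrium}} is an admissible profile $(u_1^*,\dots,u_n^*)$ for which every $f_i$ is non-random and, for each $i$, with the competitors playing $(u_k^*)_{k\neq i}$,
\[
\inf_{q\in\mathscr A}J_i(u_i^*,q)\geqslant\inf_{q\in\mathscr A}J_i(u_i,q)\qquad\text{for all }u_i\in\mathscr U_i .
\]
\end{definition}

Throughout, processes that agree $\rd t\otimes\rd\PP$-almost everywhere are identified.

\section{\bf Robust $n$-insurer equilibrium}

Define
\begin{gather*}
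w_i(t)=\frac1{\delta_ig(t)}\Big(\frac m{1+\gamma_{i,1}}+\nu\rho h_i(t)\Big),\qquad
P_i(t)=\frac{2\hat\eta(\lambda_i+\hat\lambda)\mu_{i2}}{\delta_ig(t)},\\
Q_i=\theta_i(1+\gamma_{i,3})\hat\lambda\mu_{i1},\qquad
R_i(t)=P_i(t)+\eps_i|s_i|^2_{I+\Gamma_i}.
\end{gather*}
The coefficients $P_i,Q_i,R_i$ are those of GLX. Given the competitors' strategies, put $M_i=\frac1n\sum_{k\neq i}\mu_{k1}a_k$. The candidate response $u_i^\circ\in\mathscr U_i$ is
\begin{equation}\label{eq:br}
\ell_i^\circ=\frac{w_i+\bar\ell_i}{\eps_i},\qquad a_i^\circ=\frac{P_i+Q_iM_i}{R_i}\wedge1,
\end{equation}
and the candidate worst case $q_i^\circ\in\mathscr L$ has the components
\begin{equation}\label{eq:q}
\begin{gathered}
\varphi_i^\circ=-\frac{\gamma_{i,1}m}{1+\gamma_{i,1}}\sqrt Z,\qquad
\chi_i^\circ=\gamma_{i,2}\nu\sqrt{1-\rho^2}\,h_i\sqrt Z,\\
\phi_i^\circ=-\psi_{i,3}\,g\sqrt{\hat\lambda}\,\big(\eps_i\mu_{i1}a_i^\circ-\theta_iM_i\big),\\
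\vartheta_{i,i}^\circ=-\psi_{i,4}\,g\,\eps_i\sigma_ia_i^\circ,\qquad
\vartheta_{i,k}^\circ=\psi_{i,4}\,g\,\frac{\theta_i}n\sigma_ka_k\quad(k\neq i).
\end{gathered}
\end{equation}

\begin{proposition}\label{prop:saddle}
Fix admissible strategies of the competitors for which $f_i$ is non-random. Then, for all $u_i\in\mathscr U_i$ and $q\in\mathscr L$,
\[
J_i(u_i,q_i^\circ)\leqslant v^{(i)}(0,Y_i(0),z^0)\leqslant J_i(u_i^\circ,q).
\]
Equality holds on the left if and only if $u_i=u_i^\circ$, and on the right if and only if $q=q_i^\circ$.
\end{proposition}
\begin{proof}
See Appendix \ref{app:saddle}.
\end{proof}

To use this saddle point we need $q_i^\circ\in\mathscr A$. By \eqref{eq:q}, this is ensured by the following condition.

\medskip
\noindent\textbf{Condition (A).} For every $i$ we have $\mathscr A(\mathcal C_i^*)\subseteq\mathscr A\subseteq\mathscr L$, where
\[
\mathcal C_i^*=\max\Big\{\frac{\gamma_{i,1}|m|}{1+\gamma_{i,1}},\ \gamma_{i,2}\nu\sqrt{1-\rho^2}\,|h_i(0)|\Big\}.
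\]

Conditions (I) and (II) of GLX, with the constants of Remark \ref{rem:const}, say exactly that $(\mathcal C_i^*)^2<\kappa^2/(2\nu^2)$ for all $i$. They serve there to let $\mathcal C$ dominate every $\mathcal C_i^*$, which is Condition (A) for $\mathscr A=\mathscr A(\mathcal C)$. For $\mathscr A=\mathscr L$, Condition (A) always holds.

\begin{theorem}\label{thm:main}
Assume Condition \textup{(A)}, and let equilibria be understood as in Definition \ref{def:eq}.
\begin{enumerate}
\item[(i)] If $\sum_k\theta_k\neq n$, there is exactly one robust equilibrium. Its investments are
\begin{equation}\label{eq:pi}
\pi_i^*(t)=\Big(w_i(t)+\theta_i\frac{\sum_kw_k(t)}{n-\sum_k\theta_k}\Big)\frac{Z(t)}{aZ(t)+b}.
\end{equation}
Its retentions are deterministic and form the unique solution in $[0,1]^n$ of
\begin{equation}\label{eq:a}
a_i^*(t)=\Big(\frac{Q_i}{R_i(t)}\,\frac1n\sum_{k\neq i}\mu_{k1}a_k^*(t)+\frac{P_i(t)}{R_i(t)}\Big)\wedge1,\qquad1\leqslant i\leqslant n .
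\end{equation}
The unique worst case of insurer $i$ is \eqref{eq:q}, evaluated at these retentions.
\item[(ii)] If $\sum_k\theta_k=n$ and $m\neq0$, there is no robust equilibrium.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

\begin{remark}\label{rem:m}
GLX state (ii) without the hypothesis $m\neq0$, but it cannot be dropped. If $m=0$, then $h_i=w_i=0$. When all $\theta_i=1$, any admissible $\ell_1=\dots=\ell_n$ solves \eqref{eq:lin} below, and together with \eqref{eq:a} it gives an equilibrium.
\end{remark}

\begin{remark}
The proof of Proposition \ref{prop:saddle} applies from any initial state $(t,y,z)$. So, under Condition (A), $v^{(i)}$ is the value function, as a homothetic penalty requires. The Hamiltonian of GLX, evaluated at $v^{(i)}$, equals $-GH$ in the notation of Appendix \ref{app:saddle}. Hence \eqref{eq:signs} also shows that $v^{(i)}$ solves their HJBI equation, although we do not use this.
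\end{remark}

\section{\bf Robust mean-field game}

The same argument solves a mean-field version. Let the type $U=(x^0,\lambda,\mu_1,\mu_2,\eta,\theta,\delta,\psi_1,\dots,\psi_4)$ be a discrete random vector, independent of $\bW=(W,B,\tilde W,\hat W)$. We index the earlier quantities by $U$ and put $\eps_U=1$. The representative insurer distorts the three common noises and its own noise $\hat W$. GLX also list distortions of the other types' individual noises. These are zero in their solution, and we leave them out of the model.

A population strategy assigns an admissible $(\ell_U,a_U)$ to each type, with $\ell_U$ uniformly bounded and $a_U$ deterministic given $U$. Let $(\mathcal F_t^0)$ be the filtration of $(W,B,\tilde W)$, and let $\bar X(t)=\E[X_U(t)\mid\mathcal F_t^0]$. Conditioning \eqref{eq:X} removes the integral against $\hat W$ and replaces the other integrands by their conditional means. So the relative wealth $X-\theta\bar X$ of an insurer of given type satisfies \eqref{eq:Y} with
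\begin{equation}\label{eq:mf}
\bar\ell=\theta\,\E[\ell_U\mid\mathcal F_t^0],\qquad \bar p=\theta\,\E[p_U(a_U)],\qquad \bar s=\big(0,0,\theta\sqrt{\hat\lambda}\,M,0\big),
\end{equation}
where $M=\E[\mu_1a_U]$. The criterion is then defined as in Section 3. A \emph{robust mean-field equilibrium} is a population strategy in which each type maximizes its worst-case criterion over all admissible strategies, with $\bar X$ held fixed.

\begin{theorem}\label{thm:mf}
Assume that Condition \textup{(A)} holds for each type, that $w_U(t)$ is bounded in $(U,t)$, and that $\E[|x^0|+(1+\eta)(\lambda+\hat\lambda)(\mu_1+\mu_2)]<\infty$. If $\E[\theta]\neq1$, the game above has exactly one robust mean-field equilibrium, namely
\[
\pi_U^*=\Big(w_U+\theta\frac{\E[w_U]}{1-\E[\theta]}\Big)\frac Z{aZ+b},\qquad a_U^*=\frac{P_U+Q_UM}{R_U}\wedge1,
\]
where $M(t)$ is the unique non-negative solution of $M(t)=\E[\mu_1a_U^*(t)]$. If $\E[\theta]=1$ and $m\neq0$, it has none.
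\end{theorem}
\begin{proof}
See Appendix \ref{app:mf}.
\end{proof}

\section{\bf Conclusion}

The equilibrium theorem rests on two facts. The drift of the penalized value process is, up to a positive factor, a quadratic function of the controls with an explicit saddle point. The volatility of $\log G_i$ grows at most like $\sqrt{1+Z}$, so it can be absorbed into the measure. Once the best responses are known, the investments follow from summing a linear system and the retentions from a contraction.

\appendix

\section{\bf Proof of Lemma \ref{lem:mart}}\label{app:mart}

The process $q$ is bounded up to $\tau_N$, so $\rd\PP_N=\Theta^q(\tau_N)\rd\PP$ is a probability measure. By Girsanov's theorem, under $\PP_N$ and up to $\tau_N$, the drift of $Z$ is at most $\kappa\bar Z+\nu\sqrt Z|q|\leqslant K'(1+Z)$, with $K'$ independent of $N$. Its diffusion coefficient is bounded there. Gronwall's inequality gives $\E^{\PP_N}[1+Z(\tau_N)]\leqslant(1+z^0)e^{K'T}$. Since $Z(\tau_N)=N$ on $\{\tau_N<T\}$,
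\[
\E[\Theta^q(T)]\geqslant\E\big[\Theta^q(\tau_N)\mathbf 1_{\{\tau_N=T\}}\big]=\PP_N(\tau_N=T)\geqslant1-\frac{(1+z^0)e^{K'T}}N .
\]
Letting $N\to\infty$ shows that the positive local martingale $\Theta^q$ has mean one at time $T$. It is therefore a martingale. \qed

\section{\bf Proof of Proposition \ref{prop:saddle}}\label{app:saddle}

We drop the index $i$, except on the controls $\ell_i$ and $a_i$. Let $u=(\ell_i,a_i)\in\mathscr U_i$ and $q\in\mathscr L$, and put $c=\frac12|q|^2_{\Gamma^{-1}}$. Let $e_1,e_2$ be the first two coordinate vectors.

The process $\log G=f-\delta gY+hZ-\log\delta$ is affine in $(Y,Z)$. By \eqref{eq:Y} and $g'=-rg$, we have $\rd\log G=\mu\,\rd t+\xi\cdot\rd\bW$, where
\begin{align*}
\mu&=f'+\kappa\bar Zh-\delta g\big(\eps p(a_i)-\bar p\big)+(h'-\kappa h-m\delta gL)Z,\\
\xi&=(\nu\rho h-\delta gL)\sqrt Z\,e_1+\nu\sqrt{1-\rho^2}\,h\sqrt Z\,e_2-\delta g(\eps a_is-\bar s).
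\end{align*}
In particular $\xi\in\mathscr L$. Define
\[
H=H(u,q)=\mu+q\cdot\xi+\tfrac12|\xi|^2-c,\qquad\Lambda(t)=\exp\int_0^t(c+H)\,\rd t' .
\]

\medskip
\noindent\emph{Step 1: a formula for the criterion.}
Comparing logarithms gives $\Theta^qG=G(0)\,\Theta^{q+\xi}\Lambda$. By Lemma \ref{lem:mart}, both $\Theta^q$ and $\Theta^{q+\xi}$ are density processes. Optional stopping and Tonelli's theorem therefore give, for every stopping time $\tau\leqslant T$,
\[
\E^q[G(\tau)]=G(0)\,\E^{q+\xi}[\Lambda(\tau)],\qquad
\E^q\int_0^\tau cG\,\rd t=G(0)\,\E^{q+\xi}\int_0^\tau c\Lambda\,\rd t,
\]
as identities in $[0,\infty]$. On each path, $\Lambda(\tau)-\int_0^\tau c\Lambda\,\rd t=1+\int_0^\tau\Lambda H\,\rd t$. So, unless both expectations are infinite, subtraction yields
\begin{equation}\label{eq:key}
J^\tau(u,q)=-G(0)\Big(1+\E^{q+\xi}\int_0^\tau\Lambda H\,\rd t\Big).
\end{equation}
For $\tau=\tau_N$ both expectations are finite, because $c$ and $H$ are bounded up to $\tau_N$. If $H$ has constant sign, then $J(u,q)$ equals the right side of \eqref{eq:key} with $\tau=T$. This is immediate when $J=J^T$. Otherwise it follows by monotone convergence, since $\tau_N\uparrow T$.

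\medskip
\noindent\emph{Step 2: the sign of $H$.}
Completing the square in $q$ gives
\begin{equation}\label{eq:H}
H=D-\tfrac12|q-\Gamma\xi|^2_{\Gamma^{-1}},\qquad D:=\mu+\tfrac12|\xi|^2_{I+\Gamma}.
\end{equation}
The three terms of $\xi$ occupy disjoint coordinates. By \eqref{eq:f},
\[
D=F(t,a_i)-\min_{[0,1]}F(t,\cdot)+Z\Big[h'-\kappa h+\tfrac12Ah^2-m\delta gL+\tfrac12(1+\gamma_1)(\delta gL-\nu\rho h)^2\Big].
\]
Completing the square in $L$, the bracket becomes $\frac12(1+\gamma_1)\delta^2g^2(L-w)^2$ plus the left side of \eqref{eq:ric}, which is zero. Since $s\cdot(I+\Gamma)\bar s=QM\geqslant0$, we also have
\[
\partial_\alpha F(t,\alpha)=\eps\delta^2g^2\,(R\alpha-P-QM).
\]
So $a_i^\circ$ minimizes the convex quadratic $F(t,\cdot)$ on $[0,1]$, and $\partial_\alpha F(t,a_i^\circ)(a_i-a_i^\circ)\geqslant0$. It follows that $D=0$ for $u=u^\circ$. For general $u$, using $R\geqslant\eps|s|^2_{I+\Gamma}$,
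\[
D\geqslant\tfrac12\delta^2g^2\Big(\eps^2|s|^2_{I+\Gamma}(a_i-a_i^\circ)^2+(1+\gamma_1)Z(L-w)^2\Big)=\tfrac12|\xi-\xi^\circ|^2_{I+\Gamma},
\]
where $\xi^\circ$ is the value of $\xi$ at $u^\circ$, for which $L=w$. Formula \eqref{eq:q} says precisely that $q^\circ=\Gamma\xi^\circ$. Hence \eqref{eq:H} gives
\begin{equation}\label{eq:signs}
H(u,q^\circ)\geqslant\tfrac12|\xi-\xi^\circ|^2,\qquad H(u^\circ,q)=-\tfrac12|q-q^\circ|^2_{\Gamma^{-1}} .
\end{equation}

Now insert \eqref{eq:signs} into the formula of Step 1. As $-G(0)=v^{(i)}(0,Y_i(0),z^0)$, both inequalities follow. So do the equality cases, because $\Lambda>0$, the measure $\QQ^{q+\xi}$ is equivalent to $\PP$, and $\xi=\xi^\circ$ only where $u=u^\circ$. \qed

\section{\bf Proof of Theorem \ref{thm:main}}\label{app:main}

Fix a profile for which every $f_i$ is non-random. By Condition (A), $q_i^\circ\in\mathscr A$. For $u_i\neq u_i^\circ$, Proposition \ref{prop:saddle} gives
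\[
\inf_{q\in\mathscr A}J_i(u_i,q)\leqslant J_i(u_i,q_i^\circ)<J_i(u_i^\circ,q_i^\circ)=\inf_{q\in\mathscr A}J_i(u_i^\circ,q).
\]
Thus $u_i^\circ$ is the only best response, and $q_i^\circ$ is its only worst case. By \eqref{eq:br}, the profile is an equilibrium if and only if, almost everywhere, its retentions solve \eqref{eq:a} and
\begin{equation}\label{eq:lin}
\ell_i-\frac{\theta_i}n\sum_{k=1}^n\ell_k=w_i,\qquad1\leqslant i\leqslant n .
\end{equation}

For fixed $t$, the right side of \eqref{eq:a} maps $[0,1]^n$ into itself. It is a contraction for the norm $\max_k\mu_{k1}|a_k|$, because
\[
\frac{n-1}n\,\mu_{i1}Q_i=\Big(\theta_i-\frac{\theta_i}n\Big)(1+\gamma_{i,3})\hat\lambda\mu_{i1}^2\leqslant\eps_i|s_i|^2_{I+\Gamma_i}<R_i(t).
\]
So \eqref{eq:a} has exactly one solution. It is the limit of the iterates started at $0$, hence deterministic and measurable in $t$. In particular it makes every $f_i$ non-random.

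Summing \eqref{eq:lin} over $i$ gives
\[
\Big(n-\sum_k\theta_k\Big)\,\frac1n\sum_k\ell_k=\sum_kw_k .
\]
If $\sum_k\theta_k\neq n$, this determines $\sum_k\ell_k$. Then \eqref{eq:lin} has exactly one solution, which is bounded and gives \eqref{eq:pi}. If $\sum_k\theta_k=n$, an equilibrium would force the continuous function $\sum_kw_k$ to vanish on $[0,T]$. Its value at $T$ is $m\sum_k(\delta_k+\psi_{k,1})^{-1}$, which is non-zero when $m\neq0$. \qed

\section{\bf Proof of Theorem \ref{thm:mf}}\label{app:mf}

Appendix \ref{app:saddle} uses the competitors only through four facts: equation \eqref{eq:Y}, the boundedness of $(\bar\ell,\bar p,\bar s)$, the non-randomness of $f$, and $s\cdot(I+\Gamma)\bar s=QM\geqslant0$. All four hold for \eqref{eq:mf}. As in Appendix \ref{app:main}, a population strategy is therefore an equilibrium if and only if
\[
\ell_U=w_U+\theta\,\E[\ell_U\mid\mathcal F_t^0],\qquad a_U=\frac{P_U+Q_UM}{R_U}\wedge1,\qquad M=\E[\mu_1a_U].
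\]
Conditioning the first equation gives $(1-\E[\theta])\,\E[\ell_U\mid\mathcal F_t^0]=\E[w_U]$.

If $\E[\theta]<1$, this yields the stated investments. Since $\mu_1Q_U\leqslant\theta R_U$, the equation for $M(t)$ is a fixed-point equation for a contraction of $[0,\infty)$ with constant at most $\E[\theta]$. Its solution is unique, and it is measurable in $t$ as a limit of iterates.

If $\E[\theta]=1$, an equilibrium would force $\E[w_U]$ to vanish almost everywhere. This function is continuous by bounded convergence, and its value at $T$ is $m\,\E[(\delta+\psi_1)^{-1}]$, which is non-zero when $m\neq0$. \qed

\begin{thebibliography}{99}

\bibitem[B\"auerle and G\"oll(2023)]{BG}
B\"auerle, N. and G\"oll, T. (2023). Nash equilibria for relative investors via no-arbitrage arguments. \emph{Mathematical Methods of Operations Research}, 97:1--23.

\bibitem[Cheridito et~al.(2005)]{CFY}
Cheridito, P., Filipovi\'c, D., and Yor, M. (2005). Equivalent and absolutely continuous measure changes for jump-diffusion processes. \emph{Annals of Applied Probability}, 15:1713--1732.

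\bibitem[Du et~al.(2026)]{DLW}
Du, K., Liang, G., and Wu, Z. (2026). Robust Nash equilibria in competitive investment and consumption games with relative performance. arXiv:2611.36589.

\bibitem[Garces and Shen(2024)]{GS}
Garces, L. P. D. M. and Shen, Y. (2024). Robust optimal investment and consumption strategies with portfolio constraints and stochastic environment. arXiv:2407.02831.

\bibitem[Grasselli(2017)]{Gra}
Grasselli, M. (2017). The 4/2 stochastic volatility model: a unified approach for the Heston and the 3/2 model. \emph{Mathematical Finance}, 27:1013--1034.

\bibitem[Guan et~al.(2024)]{GLX}
Guan, G., Liang, Z., and Xia, Y. (2024). Many-insurer robust games of reinsurance and investment under model uncertainty in incomplete markets. arXiv:2412.09157.

\bibitem[Hu and Kong(2026)]{HK}
Hu, R. and Kong, B. (2026). Endogenous reinsurance pricing in large competitive insurance markets: finite-player and mean field analysis. arXiv:2606.27150.

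\bibitem[Hu et~al.(2005)]{HIM}
Hu, Y., Imkeller, P., and M\"uller, M. (2005). Utility maximization in incomplete markets. \emph{Annals of Applied Probability}, 15:1691--1712.

\bibitem[Klebaner and Liptser(2014)]{KL}
Klebaner, F. and Liptser, R. (2014). When a stochastic exponential is a true martingale. Extension of the Bene\v{s} method. \emph{Theory of Probability and its Applications}, 58:38--62.

\bibitem[Kuroda and Nagai(2002)]{KN}
Kuroda, K. and Nagai, H. (2002). Risk-sensitive portfolio optimization on infinite time horizon. \emph{Stochastics and Stochastic Reports}, 73:309--331.

\bibitem[Lacker and Zariphopoulou(2019)]{LZ}
Lacker, D. and Zariphopoulou, T. (2019). Mean field and $n$-agent games for optimal investment under relative performance criteria. \emph{Mathematical Finance}, 29:1003--1038.

\bibitem[Maenhout(2004)]{Mae}
Maenhout, P. J. (2004). Robust portfolio rules and asset pricing. \emph{Review of Financial Studies}, 17:951--983.

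\bibitem[Pun and Wong(2016)]{PW}
Pun, C. S. and Wong, H. Y. (2016). Robust non-zero-sum stochastic differential reinsurance game. \emph{Insurance: Mathematics and Economics}, 68:169--177.

\bibitem[Skiadas(2003)]{Ski}
Skiadas, C. (2003). Robust control and recursive utility. \emph{Finance and Stochastics}, 7:475--489.

\end{thebibliography}

\end{document}
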